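\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}

\title{Optimal Wagers for Escrow Contracts with One Call to a Noisy Arbiter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how much game-theoretic security a wager can buy in an escrow contract between a risk-neutral buyer and seller. For a price $x$ and an arbiter with error rate $\gamma<\frac12$, Schwartzbach's contract uses wagers of size $x$ to make every deviation cost $(1-2\gamma)\,x$. Using public coins and a few more moves, we obtain the same security with wagers that are always smaller and never exceed $2\,(1-2\gamma)\,x$. With wagers of size $x$ we obtain three times the security for $\frac25\le\gamma<\frac12$. In both contracts the security is capped by the seller's profit. These results follow from a necessary and sufficient condition on the price, wager, error rate and security. It applies to all finite contracts with public moves and coins that call the arbiter at most once, settle honest executions by a plain payment or refund, and ask no wager of a party who concedes. Finally, we show that a reserve fund that loses nothing in expectation removes the factor $1-2\gamma$ altogether.
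\end{abstract}

\section{Introduction}

A smart contract can hold the payment for a physical good, but it cannot see whether the good arrives. When buyer and seller disagree, it has to ask an outside arbiter, who may be wrong. Schwartzbach \cite{S20} showed that a fallible arbiter is enough, provided the parties back their claims with wagers. Suppose the price is $x$ and the arbiter errs with probability $\gamma<\frac12$. His main theorem says that wagers of size $\lambda=x$ give $\eps$-\emph{strong security} with $\eps=(1-2\gamma)\,x$. That is, honesty is the unique subgame perfect equilibrium, and each deviation costs at least $\eps$.

A poor arbiter makes this expensive. At $\gamma=0.49$, the parties stake the full price of the item to obtain a margin of two percent of that price. The variations in \cite{S20} have the same drawback, since all of them satisfy
\[
\eps\le(1-2\gamma)\,\lambda .
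\]
Yet the buyer and the seller both know whether the item was delivered, and a contract could try to extract this knowledge from them. This leads to our question: \emph{if the contract may question the parties in any way it likes, how small can the wagers be?}

\subsection{Our results}

We answer the question for the contracts of Definition~\ref{def:contract}. These are finite games with public moves and public coins that call the arbiter at most once. Honest executions end in a plain payment or refund, and a party who concedes does not wager. The parties are risk-neutral, both observe the delivery, and they cannot influence the error rate of the arbiter.

Let $L=(1-\gamma)/\gamma$ be the odds that the arbiter is right. The bound above can be rewritten as $\lambda+\eps\le L\,(\lambda-\eps)$. Let $x'$ be the value of the item to the seller. Theorem~\ref{thm:main} says that for $0<\gamma<\frac12$, an $\eps$-strongly secure contract exists if and only if
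\[
\eps\le x-x',\qquad \eps\le(1-2\gamma)(x+2\lambda),\qquad \lambda+\eps\le(L+\alpha)(\lambda-\eps).
\]
Here $\alpha>0$ is an explicit algebraic function of $\gamma$ and $(x+2\lambda)/\eps$, and the last inequality is strict in an explicit range of parameters. Thus questioning the parties improves the odds of the arbiter by $\alpha$, and by no more. When $(x+2\lambda)/\eps$ is large, so is $\alpha$.

The first condition is also needed by the contract of \cite{S20}. Subject to it, we get the following.
\begin{itemize}
\item Security $(1-2\gamma)\,x$ is attained with a wager that is less than $x$ and at most $2\,(1-2\gamma)\,x$. As $\gamma\to\frac12$, the optimal wager is $(1+o(1))(1-2\gamma)\,x$, so the improvement over \cite{S20} is by an unbounded factor.
\item With wager $x$, security above $(1-2\gamma)\,x$ is attained for every $0<\gamma<\frac12$. For $\frac25\le\gamma<\frac12$ the optimum is exactly $3\,(1-2\gamma)\,x$.
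\end{itemize}

We also consider contracts backed by a reserve fund. Here any $\eps<\lambda$ with $\eps\le x-x'$ is attainable for every $0<\gamma<\frac12$, and the fund loses nothing in expectation (Theorem~\ref{thm:reserve}). Our contracts burn money when a dispute is contested. We show in Section~\ref{sec:burn} that small wagers and a poor arbiter make this unavoidable.

\subsection{Related work}

The closest work is \cite{S20}, from which we take the trading problem, the security notion, and the first two moves of the contract. Besides the main theorem, that paper gives a contract with winner rebates and wager $(\gamma x+\eps)/(1-2\gamma)$, and a contract with wager $x/2$ and security $(1-2\gamma)\,x/2$. It remarks that wagers of order $x$ appear to be inherent to its construction. A revised version \cite{S21} extends the need for a biased arbiter to general contracts. Our second condition is a quantitative statement of that need.

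Schwartzbach later studied payment schemes for general games \cite{S22}. There the game and the observed signal are fixed, optimal payments are found by linear programming, and payments are shown to grow linearly in the security. For commerce this gives security $x$ with advance deposits of $2(1-\gamma)x/(1-2\gamma)$ from the buyer and $(1-\gamma)x'/(1-2\gamma)$ from the seller. The advance deposits place that scheme outside our class, but its ratio of deposit to security again exceeds $1/(1-2\gamma)$. We optimize over the game itself. Landis and Schwartzbach \cite{LS24} show that the contract of \cite{S20} withstands parties who can commit to strategies, a property we do not claim for ours. For digital goods the contract can check delivery itself, and no arbiter is needed \cite{DEF18,AK19}.

Our construction uses several known ideas. Moore and Repullo \cite{MR88} extract commonly known information by sequential challenges and fines. Abreu and Matsushima \cite{AM92} propagate a small incentive for truthfulness along a chain of reports. Mookherjee and Png \cite{MP89} combine random audits with rewards for verified reports. De Alfaro et al.\ \cite{AFPS16} and Goel and Faltings \cite{GF18} let a worker who has been checked against a trusted source check other workers in turn. In our setting the same two parties play every role, have opposing stakes in the answer, and must finance all rewards themselves. Our contribution is the optimal chain under these constraints, together with the matching lower bound.

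\section{The contract}\label{sec:contract}

A seller $S$ offers an item to a buyer $B$ at price $x$. The item is worth $y$ to $B$ and $x'$ to $S$, where $y>x>x'\ge0$. The seller first decides whether to deliver. We call this decision the \emph{state}, and write $\omega=1$ for delivery and $\omega=0$ otherwise. Both parties observe $\omega$, while the contract does not.

The \emph{arbiter} returns a verdict in $\{0,1\}$ that differs from $\omega$ with probability $\gamma_\omega\le\gamma$. As in the game trees of \cite{S20,S22}, the parties cannot influence this probability. The contract knows only the bound $\gamma$, and we assume $0<\gamma<\frac12$ throughout. We ignore transaction fees. We also give the contract an ideal source of public coins, which the basic contract of \cite{S20} does not need.

With wager $\lambda>0$, the buyer sets aside $x+\lambda$ and the seller sets aside $\lambda$. We call $P=x+2\lambda$ the \emph{pot}. An outcome is a pair $(b,s)$ of final holdings, which includes any money that was never deposited. Whatever remains of the pot is \emph{burned}, that is, lost to both parties. The parties maximize the expectations of
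\[
y\,\omega+b-(x+\lambda)\qquad\text{and}\qquad -x'\omega+s-\lambda,
\]
respectively.\footnote{In the game tree of \cite{S20}, a buyer who loses the arbitration also loses the value of a delivered item. A contract cannot take the item back, so we let her keep it. The main theorem of \cite{S20} holds under either convention. Under either one it also requires $\eps\le x-x'$, since this is all that the seller loses by not delivering.}

Our contract proceeds as follows.
\begin{enumerate}
\item $B$ deposits $x$, and $S$ decides whether to deliver.
\item $B$ either \emph{accepts}, with outcome $(\lambda,x+\lambda)$, or \emph{disputes} and deposits $\lambda$.
\item After a dispute, $S$ either \emph{forfeits}, with outcome $(x+\lambda,\lambda)$, or \emph{counters} and deposits $\lambda$.
\item After a counter, the pot is distributed by a \emph{hearing}.
\end{enumerate}
The honest actions are to accept and counter in state $1$, and to dispute and forfeit in state $0$. In \cite{S20}, step 4 pays $x+\lambda$ to the party favored by the arbiter. We construct better hearings in Section~\ref{sec:construction}.

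Our lower bound does not assume this four-step form. A \emph{procedure with pot $P$} is a finite rooted tree whose leaves are labeled by outcomes $(b,s)$ with $b,s\ge0$ and $b+s\le P$. Each inner node is a decision of $B$, a decision of $S$, a chance move with positive probabilities, or a call to the arbiter. All moves are public, and each path contains at most one call. Each decision node has a designated \emph{honest action} for each state. A node is \emph{$\omega$-honest} if honest play in state $\omega$ reaches it with positive probability.

\begin{definition}[Escrow contract]\label{def:contract}
An \emph{escrow contract with wager $\lambda$} is a procedure with pot $x+2\lambda$, played after the delivery decision, that satisfies the following:
\begin{itemize}
\item \emph{(Correctness)} Honest play never calls the arbiter. It always ends in $(\lambda,x+\lambda)$ in state $1$, and in $(x+\lambda,\lambda)$ in state $0$.
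\item \emph{(Optimism)} From every $1$-honest node, $B$ has a strategy that reaches only leaves with $b\ge\lambda$. From every $0$-honest node, $S$ has a strategy that reaches only leaves with $s\ge\lambda$.
\end{itemize}
\end{definition}

\noindent Optimism holds whenever an honest buyer who received the item, and an honest seller who admits not sending it, are never asked to deposit a wager. In particular, the four-step contract is an escrow contract for any choice of hearing.

\section{Game-theoretic analysis}

We use the security notion of \cite{S20}, and refer to \cite{OR94} for extensive-form games. Strategies are pure. A profile is a \emph{subgame perfect $\eps'$-equilibrium} if there is no subgame in which a party gains more than $\eps'$ by changing strategy. The honest profile $\rho^*$ consists of delivering and taking all honest actions.

\begin{definition}[Strong security \cite{S20}]
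Let $\eps>0$. A contract has \emph{$\eps$-strong security} if, for all error rates $\gamma_0,\gamma_1\le\gamma$, the profile $\rho^*$ is the unique subgame perfect equilibrium, and no other profile is a subgame perfect $\eps'$-equilibrium with $\eps'<\eps$.
\end{definition}

\noindent Our lower bounds use only $\gamma_0=\gamma_1=\gamma$, so the results are the same if the error rate is known exactly.

We say that a decision has \emph{margin $\eps$} if, given honest play afterwards, the honest action gives its owner at least $\eps$ more than any other action.

\begin{lemma}\label{lem:margin}
A contract has $\eps$-strong security if and only if every decision, including the delivery decision, has margin $\eps$ in each state and for all error rates $\gamma_0,\gamma_1\le\gamma$.
\end{lemma}
\begin{proof}
Fix the error rates. If every decision has margin $\eps$, then $\rho^*$ is subgame perfect by backward induction. For $\rho\ne\rho^*$, take a lowest node at which the two differ. Its owner gains at least $\eps$ in that subgame by switching to the honest action.

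Conversely, suppose $\rho^*$ is subgame perfect, but some dishonest action loses only $\eps'\in[0,\eps)$. Give its owner a bonus of $\eps'$ at every leaf below that action. By backward induction, the modified game has a subgame perfect equilibrium that uses the action. This profile is a subgame perfect $\eps'$-equilibrium of the original game.
\end{proof}

For a node $h$ of a procedure, let $b_\omega(h)$ and $s_\omega(h)$ be the expected holdings under honest play from $h$ in state $\omega$. We omit $h$ when it is clear. The \emph{score} of a node is
\[
(c,d,r)=(b_1,\,s_0,\,s_1).
\]
For a hearing, $c$ is what a lying buyer expects, $d$ is what a lying seller expects, and $r$ is what a truthful seller expects. The \emph{mirror image} of a procedure exchanges the two parties, the two states and the two verdicts. This preserves margins within the procedure, as well as correctness and optimism. The \emph{mirror score} of a node is its score in the mirror image, namely $(s_0,b_1,b_0)$.

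\subsection{Parameters}\label{sec:parameters}

We write
\[
\delta=1-2\gamma,\qquad L=\frac{1-\gamma}{\gamma},\qquad \theta=\frac1L,\qquad N=\frac P\eps,\qquad z=(1-\gamma)N-1 .
\]
Note that $1+L=1/\gamma$, that $1+\theta=1/(1-\gamma)$, and that $\gamma N=(z+1)/L$.

Suppose that $\eps\le\delta P$, which will turn out to be necessary. Then $N\ge1/\delta$ and $z\ge\gamma/\delta>0$. The function
\[
\nu(m)=1+m+\frac1{m^2-1}
\]
is strictly increasing on $[2,\infty)$, with $\nu(2)=\frac{10}3$. We define $\alpha$ by cases, which are named after the length of the hearing we will use.
\begin{itemize}
\item In the \emph{short case}, $z(z+1)\le L^2$, we let $\alpha=z$.
\item In the \emph{long case}, $z(z+1)>L^2$, we let $\alpha=\mu-\dfrac1{\gamma\mu}$, where $\mu>2$ solves $\nu(\mu)=N$.
\end{itemize}

\begin{lemma}\label{lem:parameters}
Let $\eps\le\delta P$. In the long case, $\mu$ exists and $\alpha>z$. Moreover, the positive numbers $\sigma=1/(\mu^2-1)$ and $\kappa=1/(\gamma\mu)$ satisfy
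\begin{equation}\label{eq:identities}
\alpha+1+\sigma+\kappa=N,\qquad \sigma\alpha+\kappa z=L,\qquad \sigma L+\kappa\gamma N\alpha=\alpha+1 .
\end{equation}
\end{lemma}
\begin{proof}
If $N\le\frac{10}3$, then $\delta\ge\frac3{10}$ and $\gamma\le\frac7{20}$, so
\[
\frac{z(z+1)}{L^2}=\gamma^2N\Big(N-\frac1{1-\gamma}\Big)<\frac{49}{400}\cdot\frac{10}3\cdot\frac73<1 .
\]
Hence $N>\frac{10}3$ in the long case, and $\mu$ exists.

We have $N=1+\mu+\sigma$, $\alpha=\mu-\kappa$ and $\sigma\mu^2=1+\sigma$. The first identity is immediate. The second follows from
\[
\gamma\mu\,(\sigma\alpha+\kappa z)=\gamma(1+\sigma)-\sigma+(1-\gamma)(1+\mu+\sigma)-1=(1-\gamma)\mu .
\]
For the third, $\kappa\gamma N=N/\mu=1+\sigma\mu$, so its left side equals $\alpha+\sigma(L+\mu\alpha)=\alpha+\sigma(\mu^2-1)=\alpha+1$.

By the first two identities,
\[
(z-\sigma)(\alpha-z)=z\,(N-1-z)-L=\frac{z(z+1)-L^2}{L}>0 .
\]
Since $z>N/2-1>\frac23>\sigma$, we get $\alpha>z$.
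\end{proof}

\subsection{Lower bound}

In this subsection we fix an escrow contract with $\eps$-strong security and let $\gamma_0=\gamma_1=\gamma$. A decision node $h$ is a \emph{split} if its honest actions in the two states differ. We then write $h_\omega$ for the child chosen in state $\omega$. By Lemma~\ref{lem:margin}, a split of the buyer satisfies
\begin{equation}\label{eq:split}
b_1(h_1)\ge b_1(h_0)+\eps,\qquad b_0(h_0)\ge b_0(h_1)+\eps,
\end{equation}
and a split of the seller satisfies the same inequalities with $s$ in place of $b$.

We call chance nodes and non-split decision nodes \emph{neutral}. The vector $(b_0,b_1,s_0,s_1)$ at a neutral node is a convex combination of the vectors at the children that honest play can reach.

\begin{lemma}\label{lem:seed}
We have $\eps\le\delta P$. At every call to the arbiter, $s_1\le Ls_0$ and $b_0\le Lb_1$.
\end{lemma}
\begin{proof}
There is no split below a call. Otherwise, the children of a lowest such split would have values independent of the state, and adding the inequalities \eqref{eq:split} would give $0\ge2\eps$.

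So at a call, the seller has values $s',s''\in[0,P]$ after verdicts $1$ and $0$ that do not depend on the state, and
\[
s_1=(1-\gamma)s'+\gamma s'',\qquad s_0=\gamma s'+(1-\gamma)s''.
\]
This gives $s_1\le Ls_0$ and $|s_1-s_0|\le\delta P$. In the same way, $b_0\le Lb_1$ and $|b_1-b_0|\le\delta P$.

By correctness the contract has a split. Take a lowest one. The bounds $|b_1-b_0|\le\delta P$ and $|s_1-s_0|\le\delta P$ hold at leaves and calls, and are preserved at neutral nodes. They therefore hold at the children of this split. Adding the inequalities \eqref{eq:split} gives $2\eps\le2\delta P$.
\end{proof}

The next lemma is the core of the lower bound. We only need its first inequality, but the induction requires both.

\begin{lemma}\label{lem:invariant}
Let $\beta=L$ in the short case and $\beta=\gamma N\alpha$ in the long case. If $(c,d,r)$ is the score or the mirror score of any node, then
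\begin{align}
r&\le\alpha c+Ld,\label{eq:inv1}\\
r&\le zc+\beta d.\label{eq:inv2}
\end{align}
In the long case, \eqref{eq:inv1} is strict if $c>0$, and \eqref{eq:inv2} is strict if $d>0$.
\end{lemma}
\begin{proof}
Recall that $\gamma Nz=z(z+1)/L$. In the short case this gives $\beta\ge\gamma N\alpha$, and the two inequalities coincide. In the long case it gives $\beta>L$, because $\alpha>z$.

We use induction from the leaves. By symmetry it suffices to treat the score of a node $h$, assuming the claim for both scores of its children.

At a leaf or a call we have $r\le Ld$, using Lemma~\ref{lem:seed} for calls. This implies the claim. At a neutral node the score is a convex combination of scores of children. Strictness carries over, since a coordinate that is positive at $h$ is positive at some child of positive weight. At a split of the seller, $c$ and $r$ are the same as at $h_1$, while $d$ is larger by at least $\eps$. Both inequalities then hold strictly.

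Now let $h$ be a split of the buyer, and let $(\bar c,\bar d,\bar r)$ be the mirror score of $h_0$. By \eqref{eq:split}, and since holdings are nonnegative and sum to at most $P$,
\[
\bar r\ge\eps,\qquad c\ge\bar d+\eps,\qquad d=\bar c,\qquad r\le P-c .
\]
Using $z+1=(1-\gamma)N=\gamma NL$ and \eqref{eq:inv1} at $h_0$, we get
\[
(z+1)c+\beta d\;\ge\;(1-\gamma)N\eps+\gamma N(\alpha\bar c+L\bar d)\;\ge\;N\eps=P .
\]
This proves \eqref{eq:inv2}. In the long case the last inequality is strict if $d=\bar c>0$.

It remains to prove \eqref{eq:inv1} in the long case. By \eqref{eq:identities},
\begin{align*}
(\alpha+1)c+Ld&\ge(\alpha+1)\eps+L\bar c+(\alpha+1)\bar d\\
&=(\alpha+1)\eps+\sigma(\alpha\bar c+L\bar d)+\kappa(z\bar c+\beta\bar d)\\
&>(\alpha+1+\sigma+\kappa)\,\eps=P .
\end{align*}
The last inequality uses \eqref{eq:inv1} and \eqref{eq:inv2} at $h_0$. At least one of them is strict, because $\bar r>0$ forces $\bar c>0$ or $\bar d>0$.
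\end{proof}

\begin{lemma}\label{lem:node}
Some node has a score or a mirror score $(c,d,r)$ with $c\le\lambda-\eps$, $d\le\lambda-\eps$ and $r\ge\lambda+\eps$.
\end{lemma}
\begin{proof}
Follow honest play from the root, resolving chance moves arbitrarily, until the first split $h$. Correctness ensures that we meet a split before any call or leaf. The node $h$ is both $0$-honest and $1$-honest. Passing to the mirror image if necessary, we may assume that it belongs to the buyer. Since $b_1(h)=\lambda$, the $0$-honest node $h_0$ has $b_1(h_0)\le\lambda-\eps$.

Let $g$ be a lowest $0$-honest node with $b_1(g)\le\lambda-\eps$. By correctness, $g$ is not a call. It is not a leaf either, since there $b=x+\lambda$. If $g$ were neutral or a split of the buyer, it would have a $0$-honest child whose value $b_1$ is no larger. So $g$ is a split of the seller.

We have $b_1(g_1)=b_1(g)\le\lambda-\eps$. The node $g_0$ is $0$-honest, so $s_0(g_0)=\lambda$, and hence $s_0(g_1)\le\lambda-\eps$. By optimism the seller can secure $\lambda$ from $g_0$. Honest play is subgame perfect in state $1$, so $s_1(g_0)\ge\lambda$, and hence $s_1(g_1)\ge\lambda+\eps$. Thus $g_1$ is the required node.
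\end{proof}

\subsection{Construction}\label{sec:construction}

From now on, a \emph{hearing} is a procedure with pot $P$ in which every decision has margin $\eps$, in both states and for all $\gamma_0,\gamma_1\le\gamma$. It \emph{achieves} $(c,d,r)$ if $b_1\le c$, $s_0\le d$ and $s_1\ge r$ for all these error rates. Suppose we run hearings achieving $(c_i,d_i,r_i)$ with probabilities $t_i$, where $\sum_i t_i\le1$, and burn the pot otherwise. The result is a hearing that achieves $\sum_it_i\,(c_i,d_i,r_i)$.

The idea is to use the buyer as a witness. She is paid a little more than $\eps$ for admitting that the item arrived, and the seller then receives the rest of the pot. This is so much that it only needs to happen with small probability, which in turn makes the buyer's reward nearly worthless in expectation. We first need a way to pay her only when the admission is true. In the next two lemmas $P$ is any number satisfying
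\begin{equation}\label{eq:room}
\eps\le\delta P\qquad\text{and}\qquad 2\eps\le(1-\gamma-\gamma^2)\,P .
\end{equation}

\begin{lemma}\label{lem:reward}
Assume \eqref{eq:room}. For each $0\le a\le P/2$ there is a hearing $E(a)$ with $b_1=a$, $s_1=P-a$ and $b_0=0$, for all $\gamma_0,\gamma_1\le\gamma$.
\end{lemma}
\begin{proof}
Let $R=(\gamma P/2+\eps)/(1-\gamma)$. The first condition of \eqref{eq:room} gives $R\le P$, and the second is equivalent to $\gamma R\le P/2-\eps$. In the following procedure the honest actions are true announcements, and all money not assigned is burned.
\begin{enumerate}
\item $S$ announces a state. If he announces $0$, the arbiter is called, $S$ receives $R$ if the verdict is $0$, and the procedure ends. Otherwise a fair coin is tossed.
\item On heads, the arbiter is called. The pot goes to $S$ on verdict $1$, and to $B$ on verdict $0$.
\item On tails, $B$ announces a state and the arbiter is called. The pot goes to $B$ if the verdict agrees with her. It goes to $S$ if she announced $1$ and the verdict is $0$.
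\end{enumerate}
In step 3, telling the truth gains the buyer $(1-2\gamma_\omega)P\ge\eps$.

In state $1$, announcing $1$ gives the seller $\frac12(1-\gamma_1)P+\frac12\gamma_1P=P/2$, and the buyer gets the other half. Announcing $0$ gives him $\gamma_1R\le P/2-\eps$. In state $0$, announcing $0$ gives him $(1-\gamma_0)R\ge\gamma P/2+\eps$, and the buyer gets nothing. Announcing $1$ gives him $\gamma_0P/2$.

So this is a hearing with $b_1=s_1=P/2$ and $b_0=0$. Let $E(a)$ run it with probability $2a/P$, and otherwise give the pot to $S$.
\end{proof}

\begin{lemma}\label{lem:step}
Assume \eqref{eq:room}. Let $H$ be a hearing that achieves $(c,d,r)$, where $r\ge\eps$ and $d/r\le\theta$. Then some hearing achieves
\[
\big(a,\;\eps c/r,\;P-a\big),\qquad\text{where } a=\eps\,(1+d/r).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:room}, $a\le\eps/(1-\gamma)\le P/2$. Let $B$ announce a state, the honest action being the true one. If she announces $1$, run $E(a)$. If she announces $0$, run the mirror image of $H$ with probability $\eps/r$, and otherwise burn the pot. This second branch has $b_1\le\eps d/r$, $b_0\ge\eps$ and $s_0\le\eps c/r$.

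In state $1$ the buyer gets $a$ from the truth and at most $a-\eps$ from lying. In state $0$ she gets at least $\eps$ from the truth and $0$ from lying. Hence the new decision has margin $\eps$, and the score is as claimed.
\end{proof}

The conditions of the lower bound always leave enough money in the pot to carry out this construction.

\begin{lemma}\label{lem:room}
Let $P=x+2\lambda$, and suppose that $\eps\le x$, $\eps\le\delta P$ and $\lambda+\eps\le(L+\alpha)(\lambda-\eps)$. Then \eqref{eq:room} holds, and
\begin{equation}\label{eq:enough}
(1-\gamma)P\ge\lambda+\eps,\qquad P-(1+\theta)\eps\ge\lambda+\eps .
\end{equation}
\end{lemma}
\begin{proof}
First, $(1-\gamma)P-\lambda=(x+\delta P)/2\ge\eps$. Next, $P-\lambda=(P+x)/2\ge(N+1)\eps/2$. It therefore suffices to show that $N$ is at least as large as both
\[
N_1=3+2\theta=\frac{3-\gamma}{1-\gamma}\qquad\text{and}\qquad N_2=\frac2{1-\gamma-\gamma^2}.
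\]
Let $q=1-3\gamma+\gamma^2$. Over their positive common denominators, the differences $1/\delta-N_1$, $1/\delta-N_2$ and $N_1-N_2$ have numerators $-2q$, $-q$ and $(1+\gamma)q$. If $q\le0$ we are done, since $N\ge1/\delta$.

Let $q>0$. Then $N_1>N_2$ and $\gamma<(3-\sqrt5)/2$, so $L>1.61$ and $\theta<0.62$. Suppose for contradiction that $N<N_1$. The hypotheses give
\[
N=\frac x\eps+\frac{2\lambda}\eps\ge3+\frac4{L+\alpha-1}.
\]
Hence $L+\alpha-1>2L$, that is, $\alpha>L+1>2.61$. In the short case, however, $\alpha=N/(1+\theta)-1<2$. In the long case $\mu<N-1<3.24$, so $\alpha=\mu-(L+1)/\mu<3.24-2.61/3.24<2.44$. Both are contradictions.
\end{proof}

\subsection{The optimal tradeoff}

\begin{theorem}\label{thm:main}
Let $0<\gamma<\frac12$, $0\le x'<x$ and $\lambda,\eps>0$. An escrow contract with wager $\lambda$ and $\eps$-strong security exists if and only if
\begin{enumerate}
\item[(i)] $\eps\le x-x'$,
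\item[(ii)] $\eps\le(1-2\gamma)(x+2\lambda)$, and
\item[(iii)] $\lambda+\eps\le(L+\alpha)(\lambda-\eps)$, with strict inequality in the long case.
\end{enumerate}
Here $L$, $\alpha$ and the two cases are as in Section~\ref{sec:parameters}. When the conditions hold, the contract can be taken in the four-step form of Section~\ref{sec:contract}.
\end{theorem}
\begin{proof}
\emph{Necessity.} By correctness, the seller gains exactly $x-x'$ by delivering, so Lemma~\ref{lem:margin} gives (i). Lemma~\ref{lem:seed} gives (ii). Applying Lemma~\ref{lem:invariant} to the node of Lemma~\ref{lem:node}, we get
\[
\lambda+\eps\le r\le\alpha c+Ld\le(L+\alpha)(\lambda-\eps).
\]
In particular $\lambda>\eps$. In the long case, the middle inequality is strict if $c>0$, and the last one is strict if $c=0$.

\emph{Sufficiency.} Assume (i)--(iii). Then $\lambda>\eps$, and Lemma~\ref{lem:room} applies. Let $H_0$ call the arbiter, give the pot to $S$ on verdict $1$, and burn it on verdict $0$. It achieves
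\[
(c_0,d_0,r_0)=\big(0,\;\gamma P,\;(1-\gamma)P\big).
\]
As long as Lemma~\ref{lem:step} applies to $H_k$, let $H_{k+1}$ and $(c_{k+1},d_{k+1},r_{k+1})$ be the hearing and triple it provides. The ratios $u_k=c_k/r_k$ and $v_k=d_k/r_k$ satisfy $u_0=0$, $v_0=\theta$ and
\begin{equation}\label{eq:recurrence}
u_{k+1}=\frac{1+v_k}{N-1-v_k},\qquad v_{k+1}=\frac{u_k}{N-1-v_k}.
\end{equation}
For $k\ge1$, put $\alpha_k=(r_k-Ld_k)/c_k=(1-Lv_k)/u_k$. We claim that for some $k\ge1$,
\begin{equation}\label{eq:goal}
r_k\ge\lambda+\eps,\qquad d_k\le c_k,\qquad \lambda+\eps\le(L+\alpha_k)(\lambda-\eps).
\end{equation}
By \eqref{eq:enough}, $r_0\ge\lambda+\eps$, so $H_1$ exists. It has $c_1=(1+\theta)\eps$, $d_1=0$, $r_1=P-c_1\ge\lambda+\eps$ and $\alpha_1=z$. So $k=1$ works in the short case.

In the long case, we first show by induction that every $H_k$ exists and satisfies
\[
u_k\le1/z,\qquad v_k\le\theta,\qquad r_k\ge\lambda+\eps .
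\]
This holds for $k=0$. If it holds for $k$, then Lemma~\ref{lem:step} applies, and $r_{k+1}\ge\lambda+\eps$ by \eqref{eq:enough}. Since $N-1-\theta=(1+\theta)z$, the recurrence gives $u_{k+1}\le1/z$ and $v_{k+1}\le1/((1+\theta)z^2)$. By \eqref{eq:room} we have $z\ge1$, so $(L+1)z^2\ge z(z+1)>L^2$. This yields $v_{k+1}\le\theta$ and completes the induction. It also follows that $d_{k+1}/c_{k+1}=u_k/(1+v_k)\le1$.

Now let $u=\limsup u_k$, $v=\limsup v_k$ and $m=N-1-v$. By \eqref{eq:enough}, $m\ge(\lambda+\eps)/\eps>2$. From \eqref{eq:recurrence} we get $u\le(1+v)/m$ and $v\le u/m$, and hence $v\le1/(m^2-1)$. Therefore
\[
\nu(\mu)=N=1+m+v\le\nu(m),
\]
so $m\ge\mu$. It follows that $v\le N-1-\mu=\sigma$ and $u\le(1+\sigma)/\mu=\sigma\mu$. Since $1-L\sigma=\sigma\mu\alpha>0$, we conclude that
\[
\liminf_{k\to\infty}\alpha_k\ge\frac{1-L\sigma}{\sigma\mu}=\alpha .
\]
As (iii) is strict, \eqref{eq:goal} holds for all large $k$.

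Fix $k$ satisfying \eqref{eq:goal}, and let
\[
w=\frac{\lambda+\eps}{L+\alpha_k}\le\lambda-\eps,\qquad t=\frac w{c_k},\qquad t_0=\frac{w-td_k}{\gamma P}\ge0 .
\]
Then
\[
t_0\,(c_0,d_0,r_0)+t\,(c_k,d_k,r_k)=\big(w,\;w,\;(L+\alpha_k)w\big)=(w,\;w,\;\lambda+\eps).
\]
Both $r_0$ and $r_k$ are at least $\lambda+\eps$, so $t_0+t\le1$. Run $H_0$ with probability $t_0$, run $H_k$ with probability $t$, and otherwise burn the pot. This hearing achieves $(\lambda-\eps,\lambda-\eps,\lambda+\eps)$.

Finally, use this hearing in step 4 of the contract. Forfeiting leaves the seller with $\lambda$. Countering leaves him with at least $\lambda+\eps$ in state $1$, and at most $\lambda-\eps$ in state $0$. Accepting leaves the buyer with $\lambda$. Disputing leaves her with at most $\lambda-\eps$ in state $1$, and with $x+\lambda\ge\lambda+\eps$ in state $0$. Delivering gains the seller $x-x'\ge\eps$. Every decision has margin $\eps$, and Lemma~\ref{lem:margin} completes the proof.
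\end{proof}

\noindent\emph{A note on advance deposits.} Optimism was used only to obtain $s_1(g_0)\ge\lambda$ in Lemma~\ref{lem:node}. Without it we still have $s_1(g_0)\ge0$, so (i), (ii) and $\eps\le(L+\alpha)(\lambda-\eps)$ remain necessary. In particular, a correct contract needs $\lambda>\eps$ even if it collects the wagers in advance.

\section{Wager sizes}

We now compare Theorem~\ref{thm:main} with the main theorem of \cite{S20}, which has $\lambda=x$ and $\eps=\delta x$. Let
\[
L'=L+\frac\gamma\delta=1+\frac\delta\gamma+\frac\gamma\delta\ge3 .
\]
Under (ii) we have $\alpha\ge z\ge\gamma/\delta$, and $\alpha>z$ in the long case. So, given (ii), condition (iii) follows from
\begin{equation}\label{eq:simple}
\eps\le\frac{L'-1}{L'+1}\,\lambda .
\end{equation}
The fraction is at least $\frac12$, and it is larger than $(L-1)/(L+1)=\delta$. Under \eqref{eq:simple} the choice $k=1$ already satisfies \eqref{eq:goal}, so the parties make at most five moves after the delivery decision.

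\begin{corollary}
For every $0<\eps\le\min\{\delta x,\,x-x'\}$, some escrow contract has $\eps$-strong security with a wager $\lambda$ satisfying $\lambda\le2\eps$ and $\lambda<\eps/\delta$. For $\eps=\delta x$, with $x,x'$ fixed and $\gamma\to\frac12$, the infimum of the feasible wagers is
\[
\big(\delta+2\delta^2+O(\delta^3)\big)\,x .
\]
\end{corollary}
\begin{proof}
Conditions (i) and (ii) hold for every $\lambda$. For the first claim, take equality in \eqref{eq:simple}. For the second, it suffices to consider $\eps<\lambda\le2\eps$. Uniformly in this range, $N=1/\delta+O(1)$. For small $\delta$ we are then in the long case, with $L+\alpha=1/\delta+O(1)$. Condition (iii) becomes $\lambda/\eps>1+2/(L+\alpha-1)=1+2\delta+O(\delta^2)$.
\end{proof}

\begin{corollary}
Let $\lambda=x$. If $\delta x<x-x'$, then some escrow contract has $\eps$-strong security with $\eps>\delta x$. If $\frac25\le\gamma<\frac12$, then the largest attainable $\eps$ is exactly $\min\{3\delta x,\,x-x'\}$.
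\end{corollary}
\begin{proof}
Under the first hypothesis, each of the bounds on $\eps$ in (i), (ii) and \eqref{eq:simple} exceeds $\delta x$.

For the second claim, (i) and (ii) give the upper bound, so let $\eps=\min\{3\delta x,x-x'\}\le\frac35x$. Then $N\ge5$, $z\ge\gamma/\delta\ge2$ and $L\le\frac32$, so we are in the long case. Since $\nu(3.9)<5$, we have $\mu>3.9$. Hence
\[
L+\alpha>1+3.9-\frac{2.5}{3.9}>4\ge\frac{x+\eps}{x-\eps},
\]
and (iii) holds strictly.
\end{proof}

\noindent The following table gives rounded values from Theorem~\ref{thm:main} for $x=1$ and $x'=0$.
\begin{center}
\begin{tabular}{l|ccccc}
Error rate $\gamma$ & 0.10 & 0.25 & 0.40 & 0.45 & 0.49\\ \hline
Security in \cite{S20}, wager $1$ & 0.80 & 0.50 & 0.20 & 0.10 & 0.02\\
Optimal security, wager $1$ & 0.84 & 0.68 & 0.60 & 0.30 & 0.06\\
Optimal wager for security $1-2\gamma$ & 0.96 & 0.71 & 0.26 & 0.12 & 0.021
\end{tabular}
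\end{center}

\section{Reserve funds}

The factor $1-2\gamma$ survives in condition (ii) because the pot limits the prize for predicting the verdict. This prize is rarely paid, so it can be insured. In this section we leave the model of Definition~\ref{def:contract} and give the contract a \emph{reserve fund}. The fund covers payouts above $x+2\lambda$ and receives all money that would otherwise be burned.

\begin{theorem}\label{thm:reserve}
Let $0<\gamma<\frac12$, $0<\eps<\lambda$ and $\eps\le x-x'$, and put
\[
Q=\max\Big\{x+2\lambda,\;\frac\eps\delta,\;8\eps,\;\frac{4\lambda\eps}{\lambda-\eps}\Big\}.
\]
With a reserve of $Q-x-2\lambda$, the four-step contract with wager $\lambda$ can be given $\eps$-strong security. The reserve is untouched under honest play. Whatever the parties and the arbiter do, it gains at least $x$ in expectation from each countered dispute.
\end{theorem}
\begin{proof}
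Since $1-\gamma-\gamma^2>\frac14$, condition \eqref{eq:room} holds for the pot $Q$. Also $(1-\gamma)Q\ge\eps$, so Lemma~\ref{lem:step} applies to $H_0$ with this pot. It gives a hearing that achieves $(a,0,Q-a)$, where $a=(1+\theta)\eps<2\eps$.

In step 4, run this hearing with probability $t=2\lambda/Q$, and otherwise pay nothing. Then $b_1\le ta\le\lambda-\eps$, $s_0=0$ and $s_1\ge2\lambda-ta\ge\lambda+\eps$. Security follows as in the last paragraph of the proof of Theorem~\ref{thm:main}. The parties have deposited $x+2\lambda$, and the expected payout is at most $tQ=2\lambda$ under any behavior.
\end{proof}

\section{Burned funds}\label{sec:burn}

With small wagers, our hearing burns the whole pot most of the time. This never happens in equilibrium, but an opponent who is willing to lose money can inflict it on an honest party. Some loss of this kind is unavoidable.

\begin{lemma}
In any escrow contract with $\eps$-strong security and $\gamma_0=\gamma_1=\gamma$, some strategy profile burns at least $x-(1-2\gamma)(x+2\lambda)$ in expectation.
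\end{lemma}
\begin{proof}
Let the buyer take her honest actions for state $0$, and let the seller take his honest actions for state $1$. In state $1$ this is a unilateral deviation by the buyer, so she expects at most $\lambda$. In state $0$ it is a unilateral deviation by the seller, so he expects at most $\lambda$.

The arbiter is called at most once, so the distributions of leaves in the two states are within total variation distance $\delta$. The seller therefore expects at most $\lambda+\delta P$ in state $1$. In that state, at least $P-2\lambda-\delta P=x-\delta P$ is burned in expectation.
\end{proof}

\section{Conclusion}

We characterized the wagers and security levels attainable by escrow contracts with public moves and one call to a noisy arbiter. Using the parties as witnesses against each other raises the odds of the arbiter from $L$ to $L+\alpha$, and no contract in this class does better. In particular, the security level of \cite{S20} never requires a wager of more than twice that level, however close the arbiter is to a coin toss.

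\paragraph{Future work} Our lower bound does not cover sealed messages or several independent verdicts. Our construction assumes that the parties neither collude nor commit to strategies. It also relies on their being unable to raise the error rate of the arbiter. This assumption matters more here than in \cite{S20}, because inside a hearing a party may profit from a verdict against its original claim. It would be interesting to find the optimal wager when evidence can be withheld.

\end{document}
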